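# The minimax mean squared error of L-smoothing splines with an unknown differential operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded regression function is assumed to satisfy, exactly or approximately, an unknown linear ordinary differential equation. The leading coefficient is one, and the others are Hölder functions that may be arbitrarily large. For normal errors and equally spaced or independent uniform knots, we find the exact order of the minimax mean squared error, uniformly in the size of the coefficients. When the error variance is known, an L-smoothing spline with an operator chosen from the data attains this order at the knots. Turning points and exponential instability are allowed. The main tool is a bound on the trace of the equivalent kernel which, for piecewise algebraic lower-order coefficients, does not depend on their size.

**Keywords:** Nonparametric regression; L-spline; equivalent kernel; adaptive estimation; turning point.

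## 1. Introduction

Suppose that a function $g$ on $[0,1]$ is observed with independent $N(0,\sigma^2)$ errors,

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\|f\|_n^2=n^{-1}\sum f(t_i)^2$. For a linear differential operator $L$ of order $m$, the L-smoothing spline minimizes

$$\|y-f\|_n^2+\|Lf\|^2 \tag{1}$$

over the Sobolev space $W_2^m$ (Kimeldorf and Wahba, 1971). Abramovich (1993) related its equivalent kernel to the Green function of $L^*L+I$ and expressed the asymptotic bias through $Lg$. Explicit approximations of such kernels are given by Abramovich and Grinshtein (1999) and Wang, Du and Shen (2013).

The bias formula suggests using an operator that nearly annihilates $g$. There is most to gain when $g$ oscillates or decays rapidly, so that the coefficients of $L$ are large. Two questions then arise. How large can the variance be for such an operator? What mean squared error (MSE) is attainable when the operator must be learned from the data, as proposed by Ramsay (1996) and Heckman and Ramsay (2000)?

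Let $1\le\mu\le m$ be integers, and let $\beta>0$, $\Lambda\ge1$, $\delta\ge0$. Put $r=\lceil\beta\rceil-1$. Let $\|a\|_\beta$ be the largest of the numbers $\sup|a^{(j)}|$, $j\le r$, and the Hölder constant of $a^{(r)}$ with exponent $\beta-r$. We consider the real operators

$$M=D^m+\sum_{j<m}\Lambda^{m-j}a_j(t)D^j,\qquad \|a_j\|_\beta\le1. \tag{2}$$

The *roots* of an operator at $t$ are the zeros of the polynomial $p(t,\zeta)$ obtained by replacing $D$ with $\zeta$, counted with multiplicity. They are its local frequencies and growth rates, and in (2) they are $O(\Lambda)$. Fix $0<\theta\le1/(8m^2)$ and require that

$$\text{for every } t,\text{ no disc of radius }\theta\Lambda\text{ contains more than }\mu\text{ roots.} \tag{3}$$

For $\mu=1$ the roots are separated. For $\mu=m$ there is no restriction.

Let $\mathcal G$ be the class of $g\in W_2^m$ such that $\sup|g|\le1$ and $\|Mg\|\le\delta$ for *some* $M$ satisfying (2) and (3). Define

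$$e(N)=\frac{\delta+\Lambda^mN^{-\beta}}{N^\mu(N+\Lambda)^{m-\mu}},\qquad R_n=\min\Big\{1,\ \min_{N=1,2,\dots}\Big(e(N)^2+\frac Nn\Big)\Big\}. \tag{4}$$

We prove that the minimax MSE over $\mathcal G$ has order $R_n$, uniformly in $n$, $\Lambda$ and $\delta$. This holds for the error at equally spaced knots, and for the integrated error with independent uniform knots. In the first case, for known $\sigma$, it is attained by an L-smoothing spline that uses none of the parameters of $\mathcal G$.

For example, if $\mu=m$ and $s=m+\beta$, then

$$R_n\asymp\min\Big\{1,\ \big(\delta^{1/m}/n\big)^{2m/(2m+1)}+\big(\Lambda^{m/s}/n\big)^{2s/(2s+1)}\Big\}.$$

The last term is the rate for a Hölder ball of smoothness $s$ and radius $\Lambda^m$, although solutions of $Mg=0$ can have Hölder norm of order $\Lambda^{s}$. For $\delta=0$ and any $\mu$, uniformly consistent estimation is possible if and only if

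$$\Lambda=o\big(n^{1+\beta/\mu}\big).$$

Thus the number of oscillations may greatly exceed the number of observations.

The closest earlier work is that of Goldenshluger and Nemirovski (1997). For an unknown operator with constant coefficients they obtained the Sobolev rates up to logarithmic factors. Later developments include Harchaoui et al. (2018) and Ostrovskii (2024). These methods rest on shift invariance, which variable coefficients destroy. Candès (2002) obtained near-optimal rates for a single chirp over a restricted range of smoothness. Doumèche et al. (2024) and Doumèche (2026) treat a fixed, known operator, also in several variables. We know of no earlier minimax theorem for classes such as $\mathcal G$.

The difficulty is that the usual bound for the effect of a change in the coefficients contains a factor $e^{C\Lambda}$, while the Liouville–Green approximation fails where roots meet. Section 2 gives an estimate that holds in spite of both obstacles and uses it to bound the variance. Section 3 derives the minimax MSE at the knots, and Section 4 treats random knots.

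## 2. The trace of the equivalent kernel

A real function on an interval has *complexity* at most $\kappa$ if its graph is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. For a complex function we require this of its real and imaginary parts. The complexity of a polynomial is bounded in terms of its degree alone.

We use standard consequences of quantifier elimination (Basu, Pollack and Roy, 2006). Bounded complexity is preserved by a bounded number of arithmetic operations, differentiations, affine changes of variable, choices of roots of polynomials and distinctions of cases. Subsets of the line defined in this way have boundedly many components. A function of bounded complexity is analytic outside a bounded number of points.

In Lemmas 1–4, the constants $C,c>0$ and all bounds on complexities and numbers of pieces depend only on $m$ and on those of $\kappa,\tau,r,\theta$ that occur in the statement. Let $I$ be a bounded interval. For a finite set $Z\subset\bar I$ containing its endpoints, write $\ell(t)=\operatorname{dist}(t,Z)$.

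**Lemma 1.** *If $\phi$ has complexity at most $\kappa$ on $I$, there is a set $Z$ of at most $C$ points outside which $\phi$ is analytic and*

$$|\phi^{(j)}|\le C|\phi|\,\ell^{-j},\qquad j\le m.$$

**Proof.** It suffices to treat real $\phi$ and $j=1$, and then to repeat the argument for the derivatives. Divide $I$ into boundedly many pieces on which $\phi$ is analytic, and put their endpoints in $Z$.

On a piece where $\phi$ is not constant, $P(t,\phi(t))=0$ for an irreducible polynomial $P(t,w)$ of bounded degree $d$. Take the complex zeros of $P(t,0)$, and of the leading coefficient and discriminant of $P$ with respect to $w$. Add to $Z$ those of their real parts that lie in $I$.

Then $\phi$ continues holomorphically to the disc of radius $\ell(t)$ about $t$. It has no zeros there and takes each value at most $d$ times. Hence the image of $\log\phi$ contains no disc of radius $\pi(d+1)$. By Bloch's theorem, this image contains a disc of radius $c\,\ell(t)|\phi'(t)/\phi(t)|$. □

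An operator $M=D^m+\sum_{j<m}c_jD^j$ is called *monic*. We measure its size at $t$ by

$$\rho(M)=\max_{j<m}|c_j(t)|^{1/(m-j)}.$$

The next lemma reduces $M$ approximately to first-order factors. Its second step is the classical formal splitting of an operator (see Wasow, 1965). What we need is a number of steps and pieces that does not grow with the coefficients. The use of subdivisions of bounded complexity is in the spirit of Binyamini and Novikov (2019).

**Lemma 2.** *Let $M$ be monic of order $m$ on $I$, with complex coefficients of complexity at most $\kappa$, and let $\tau>0$. There are a set $Z$ of at most $C$ points and monic operators $M_0=1,M_1,\dots,M_m=M$, of orders $0,\dots,m$, such that outside $Z$, for $1\le j\le m$,*

$$M_j=(D-z_j)M_{j-1}+\sum_{i<j}b_{ji}M_i,\qquad |b_{ji}|\le\tau\ell^{\,i-j}, \tag{5}$$

$$\rho(M_j)\le C\big(\rho(M)+1/\ell\big). \tag{6}$$

*The functions $z_j$, $b_{ji}$ and the coefficients of $M_j$ have bounded complexity and are analytic outside $Z$.*

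**Proof.** Enlarging $Z$ weakens the inequalities, so we may work separately on boundedly many pieces. We use induction on $m$, the case $m=1$ being immediate.

*Step 1: centring the roots.* Put $z_0=-c_{m-1}/m$. The substitution $D\mapsto D+z_0$ is an automorphism of the algebra of differential operators, and it removes the term of order $m-1$ from $M$. Its inverse preserves (5), with $z_j$ replaced by $z_j+z_0$. By Lemma 1 for $z_0$, either substitution takes a monic operator of size $\rho$ to one of size at most $C(\rho+|z_0|+1/\ell)$. We may therefore assume that $c_{m-1}=0$.

*Step 2: splitting.* Write $\rho=\rho(M)$ and consider the set where $\rho>0$. The largest modulus of a root lies between $c\rho$ and $2\rho$, and the roots sum to zero. They can therefore be divided into two nonempty groups at distance at least $c\rho$. Order the roots lexicographically and take the first such division in a fixed list. On each of boundedly many pieces we obtain $p=p_1p_2$, with monic factors of fixed degrees $m_1,m_2<m$ whose coefficients have bounded complexity.

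Identify polynomials with operators by writing coefficients on the left. Start with $P_1=p_1$, $P_2=p_2$ and repeat the following step $m$ times. Form the operator $R=M-P_1P_2$, which has order less than $m$. Solve the polynomial equation

$$q_1p_2+p_1q_2=R,\qquad \deg q_i<m_i, \tag{7}$$

and replace $P_i$ by $P_i+q_i$. All coefficients that occur have bounded complexity. Choose $Z$ so that Lemma 1 holds for all of them, and put $\eta=1/(\rho\ell)$.

Write $Q=O_d(x)$ if the coefficient of $D^j$ in $Q$ has modulus at most $Cx\rho^{d-j}$ for each $j$. Suppose that $\eta\le1$. By Leibniz's rule and Lemma 1, if two of our operators are $O_d(x)$ and $O_{d'}(x')$, their composition differs from their product as polynomials by $O_{d+d'}(\eta xx')$. Thus initially $R=O_m(\eta)$.

After $\zeta$ is scaled by $\rho$, the linear system (7) has bounded entries. Its determinant is the resultant of the two factors, which is bounded away from zero. Hence $R=O_m(\eta^l)$ implies $q_i=O_{m_i}(\eta^l)$. In particular $P_i-p_i=O_{m_i}(\eta)$ at all stages, and the next remainder is

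$$R-q_1P_2-P_1q_2-q_1q_2=O_m(\eta^{l+1}).$$

At the end,

$$M=P_1P_2+R,\qquad R=O_m(\eta^{m+1}). \tag{8}$$

*Step 3: the set where $\eta$ is small.* Apply the induction hypothesis to $P_1$ and $P_2$ with $\tau/2$. This gives sequences $M_j^{(1)}$, $M_j^{(2)}$ and a set $Z_1\supset Z$, with distance function $\ell_1\le\ell$. Put

$$M_j=M_j^{(2)}\quad(j\le m_2),\qquad M_{m_2+j}=M_j^{(1)}P_2\quad(j\le m_1).$$

Where $\eta\le1$, this sequence satisfies (5) and (6) with $\tau/2$ and $\ell_1$. It ends with $P_1P_2$, so it remains to add $R$ to the last relation.

Write $R=\sum_{i<m}b_iM_i$. The matrix expressing the $M_i$ in powers of $D$ is triangular with unit diagonal. Inverting it and using (6) and (8), we get

$$|b_i|\le C\eta^{m+1}(\rho+1/\ell_1)^{m-i}\le C\eta\,\ell_1^{\,i-m},$$

because $\eta\rho=1/\ell\le1/\ell_1$. Choose a constant $0<\eta_0\le1$ with $C\eta_0\le\tau/2$. The lemma then holds on the set $\eta\le\eta_0$.

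*Step 4: the remaining set.* Here $\rho\ell\le1/\eta_0$, which includes the case $\rho=0$. On each of boundedly many pieces, $\ell=|x|$ with $x=t-t_0$ and $t_0\in Z$. With $\Theta=xD$,

$$x^mM=\Theta^m+\sum_{j<m}d_j(t)\Theta^j,\qquad |d_j|\le C.$$

Subdivide so that each $d_j$ is within $\tau'$ of one of its values $d_j^0$. The number of pieces is bounded in terms of $\tau'$, since the $d_j$ are bounded by $C$ and have bounded complexity. Factor

$$\Theta^m+\sum_{j<m}d_j^0\Theta^j=\prod_{j=1}^m(\Theta-\lambda_j),\qquad|\lambda_j|\le C.$$

Set $M_j=x^{-j}\prod_{i\le j}(\Theta-\lambda_i)$ for $j<m$, and $z_j=(\lambda_j-j+1)/x$ for $j\le m$. Then (6) holds, and $M_j=(D-z_j)M_{j-1}$ for $j<m$. Finally,

$$M-(D-z_m)M_{m-1}=x^{-m}\sum_{j<m}(d_j-d_j^0)\Theta^j=\sum_{i<m}b_{mi}M_i,$$

with $|b_{mi}|\le C\tau'|x|^{i-m}$. Take $\tau'=\tau/C$, and add to $Z$ the points of $Z_1$ and all points of subdivision. □

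**Lemma 3.** *Let $M$ be monic of order $m$ on an interval $I$ of length $h$, with coefficients in $L_\infty(I)$ of complexity at most $\kappa$. On a subspace of $W_1^m(I)$ of codimension at most $C$,*

$$\sup_I|f|\le Ch^{m-1}\int_I|Mf|.$$

**Proof.** Rescale so that $h=1$. We divide $I$ into boundedly many open pieces. On each we construct a solution $u$ of $Mu=\phi$, linear in $\phi$, with $\sup|u|\le C\int|\phi|$. This suffices: for $\phi=Mf$ the difference $f-u$ solves the homogeneous equation, so $m$ linear conditions on each piece make it vanish.

If $\operatorname{Re}w$ does not change sign on a piece, the equation $v'=wv+\psi$ has the solution

$$T\psi(t)=\int_{t_*}^t\exp\Big(\int_s^tw\Big)\psi(s)\,ds.$$

Here $t_*$ is the left endpoint if $\operatorname{Re}w\le0$ and the right endpoint otherwise. Clearly $\sup|T\psi|\le\int|\psi|$, which settles the case $m=1$. If $\ell|\operatorname{Re}w|\ge1/(2m)$, direct integration also gives

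$$\sup|T\psi|\le2m\sup|\ell\psi|. \tag{9}$$

Let $m\ge2$ and apply Lemma 2. For $0\le\gamma\le1$ put $v_j=\ell^{\,j-m+1+\gamma}M_ju$. On a piece where $\ell'$ is constant, (5) shows that $Mu=\phi$ is equivalent to the system

$$v_{j-1}'=w_jv_{j-1}+\frac{v_j}{\ell}-\frac1\ell\sum_{i<j}\ell^{\,j-i}b_{ji}v_i,\qquad 1\le j\le m, \tag{10}$$

where $v_m/\ell=\ell^\gamma\phi$ and $w_j=z_j+(j-m+\gamma)\ell'/\ell$.

Consider the $m+1$ values $\gamma=0,1/m,\dots,1$. For given $t$ and $j$, at most one of them gives $\ell|\operatorname{Re}w_j|<1/(2m)$, since $|\ell'|=1$. After a bounded subdivision we can therefore choose $\gamma$ on each piece so that $\ell|\operatorname{Re}w_j|\ge1/(2m)$ for all $j$. By continuity each $\operatorname{Re}w_j$ has constant sign there.

Replace $v$ in the last sum of (10) by a given bounded continuous vector function $\tilde v$. Solve successively for $v_{m-1},\dots,v_0$ with the operators $T$. By (9) and $\ell\le1$,

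$$\max_{j<m}\sup|v_j|\le C_m\Big(\int|\phi|+\tau\max_{j<m}\sup|\tilde v_j|\Big),$$

where $C_m$ depends only on $m$. Fix $\tau=1/(2C_m)$. The affine map $\tilde v\mapsto v$ is then a contraction, and its fixed point solves (10). Since $m-1-\gamma\ge0$, the function $u=\ell^{\,m-1-\gamma}v_0$ satisfies $\sup|u|\le2C_m\int|\phi|$. □

The estimate improves when the roots cannot all meet.

**Lemma 4.** *In Lemma 3, suppose that the coefficients are polynomials of degree at most $r$, that $\rho(M)\le2\Lambda$, and that (3) holds on $I$. Then, on a subspace of codimension at most $C$,*

$$\sup_I|f|\le Ch^{\mu-1}(\Lambda+1/h)^{\mu-m}\int_I|Mf|.$$

**Proof.** Rescale so that $h=1$, which replaces $\Lambda$ by $\Lambda h$. By Lemma 3 we may assume that $\mu<m$ and that $\Lambda$ exceeds a large constant.

The polynomials $\Lambda^{j-m}c_j$ have uniformly bounded derivatives in a complex neighbourhood of $I$. Divide $I$ into boundedly many equal intervals $I'$, so short that on the concentric disc of radius $|I'|$ the roots stay within $\theta\Lambda/(4m)$ of their positions at the centre.

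At the centre, link two roots if their distance is less than $\theta\Lambda/m$. By (3), each connected group has at most $\mu$ members. Different groups stay at distance at least $\theta\Lambda/(2m)$ throughout the disc. Thus $p=\prod_lp_l$, where the $p_l$ have holomorphic coefficients and degrees $m_l\le\mu$.

Run the iteration (7) for the factors $p_l$ and $p/p_l$. Use $\Lambda$ in place of $\rho$ and $\eta=1/\Lambda$, with Cauchy's estimates on shrinking discs in place of Lemma 1. On $I'$ this gives

$$M=P_lQ_l+R_l,\qquad R_l=O_m(\Lambda^{-m-1}),$$

where $P_l=p_l+O_{m_l}(\Lambda^{-1})$ and $Q_l=p/p_l+O_{m-m_l}(\Lambda^{-1})$ are monic, with coefficients of bounded complexity.

Write $|f|_d=\max_{j<d}\Lambda^{-j}\sup_{I'}|f^{(j)}|$. By partial fractions, the polynomials $\zeta^ip/p_l$, $i<m_l$, form a basis of the polynomials of degree less than $m$. After scaling by $\Lambda$, the change of basis has a uniformly bounded inverse, because the groups are separated. The corresponding matrix for the operators $D^iQ_l$ differs from it by $O(\Lambda^{-1})$. Hence

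$$|f|_m\le C\sum_l\Lambda^{m_l-m}|Q_lf|_{m_l}.$$

Since $\rho(P_l)\le C\Lambda$, the usual inequalities for intermediate derivatives, applied on subintervals of length $1/\Lambda$, give

$$|F|_{m_l}\le C\Big(\sup_{I'}|F|+\Lambda^{1-m_l}\int_{I'}|P_lF|\Big).$$

Take $F=Q_lf$ and apply Lemma 3 to $P_l$. After imposing boundedly many conditions on $f$, we obtain

$$|f|_m\le C\Lambda^{\mu-m}\Big(\int_{I'}|Mf|+\Lambda^{-1}|f|_m\Big).$$

For large $\Lambda$ the last term is absorbed on the left. □

We now return to smoothing. Let $L=k(t)M$, where $M$ is monic with real coefficients in $L_\infty$, and $k,1/k\in L_\infty$. For a probability measure $\nu$ on $[0,1]$ and $v\in L_2(\nu)$, let $f_v$ minimize $\|v-f\|_\nu^2+\|Lf\|^2$. A minimizer can be chosen linearly in $v$, and its class $Av$ in $L_2(\nu)$ is unique. The operator $A$ is compact and self-adjoint, and $0\le A\le I$. The normal equations give

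$$\min_f\big(\|v-f\|_\nu^2+\|Lf\|^2\big)=\langle v,(I-A)v\rangle_\nu,\qquad\|Lf_v\|^2=\langle v-Av,Av\rangle_\nu. \tag{11}$$

For the empirical measure of the knots, $A$ is the smoother matrix, and the average variance of the spline is at most $\sigma^2\operatorname{tr}A/n$. For Lebesgue measure, $A$ is the Green operator of $L^*L+I$.

**Theorem 1.** *Suppose that $[0,1]$ is divided into $J$ intervals, on each of which the coefficients of $M$ have complexity at most $\kappa$. Put $k_0=(\int k^{-2})^{-1/2}$. For every $\nu$:*

*(i) $\operatorname{tr}A\le C(J+k_0^{-1/m})$, where $C$ depends only on $m$ and $\kappa$.*

*(ii) Suppose also that the coefficients are polynomials of degree at most $r$ on these intervals, that $\rho(M)\le2\Lambda$, and that (3) holds. Then $\operatorname{tr}A\le CN$ for every integer $N\ge J$ with $k_0N^\mu(N+\Lambda)^{m-\mu}\ge1$, where $C$ depends only on $m,r,\theta$.*

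**Proof.** We prove (ii). Part (i) follows in the same way from Lemma 3, with $\mu=m$ and $N=J+\lceil k_0^{-1/m}\rceil$.

Let $K\ge N$ be an integer. Refine the partition into at most $4K$ open intervals $I$ with

$$|I|\le1/K,\qquad\nu(I)\le1/K,\qquad\int_Ik^{-2}\le k_0^{-2}/K.$$

Require $f$ to vanish at their endpoints and to satisfy the conditions of Lemma 4 on each of them. These are at most $CK$ real linear conditions. By the Cauchy–Schwarz inequality they imply

$$\|f\|_\nu^2\le Ck_0^{-2}K^{-2\mu}(K+\Lambda)^{2\mu-2m}\|Lf\|^2\le C(N/K)^2\|Lf\|^2.$$

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A$. Suppose that $d>CK$ and $\alpha_d>0$. For some nonzero $v$ in the span of the first $d$ eigenvectors, $f_v$ satisfies all the conditions. By (11), $\|Lf_v\|^2\le\alpha_d^{-1}\|f_v\|_\nu^2$, and so $\alpha_d\le C(N/K)^2$. Thus $\alpha_d\le\min(1,CN^2/d^2)$ for all $d$, and summation completes the proof. □

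**Remark.** The term $J$ is needed. Take $L=D+B\operatorname{sign}\sin(\pi Jt)$ and let $B\to\infty$. Cutting off the functions $\exp(-B|t-2i/J|)$ gives about $J/2$ disjointly supported functions with $\|Lf\|/\|f\|\to0$. Hence the trace of the Green operator is eventually at least $cJ$.

## 3. Mean squared error when the operator is unknown

From now on, constants depend only on $m,\beta,\theta,\sigma$. For $x>0$ and $j\ge1$, (4) gives

$$j^{-m-\beta}e(x)\le e(jx)\le e(x)/j,\qquad e(1)\ge2^{-m}. \tag{12}$$

We choose $L$ from a countable family. A *candidate* is specified by integers $m\ge1$, $r\ge0$, $N\ge1$, integers $q_0,\dots,q_m$, and integers $x_{jl}$ for $0\le j<m$, $0\le l<N+r$. In this definition $m$ and $r$ range freely. The candidate is

$$L=2^{q_m}\Big(D^m+\sum_{j<m}c_jD^j\Big),$$

where, on $[i/N,(i+1)/N)$, $c_j$ is the polynomial of degree at most $r$ that takes the value $2^{q_j}x_{jl}$ at $l/N$ for $l=i,\dots,i+r$.

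Its *code* is the list consisting of $m,r,N$, the $q_j$, and the backward differences $\nabla^{r+1}x_{jl}$ with respect to $l$, where $x_{jl}=0$ for $l<0$. Coding smooth functions by differences goes back to Kolmogorov and Tikhomirov (1959). Put

$$\Delta(L)=3\sum_{z\text{ in the code}}\log(2+|z|).$$

The code determines $L$, and its first three entries determine its length. Since $\sum_{z\in\mathbb Z}(2+|z|)^{-3}<1$,

$$\sum_Le^{-\Delta(L)}\le1. \tag{13}$$

Let $A_L$ be the smoother matrix of $L$. Define $(\tilde L,\tilde g)$ by minimizing

$$\|y-f\|_n^2+\|Lf\|^2+\frac{\sigma^2}{n}\big(4\operatorname{tr}A_L+12\Delta(L)\big) \tag{14}$$

over all candidates $L$ and all $f$. The minimum exists by (13), and $\tilde g$ is the L-smoothing spline for $\tilde L$. The next lemma follows the weighted model selection method of Barron, Birgé and Massart (1999).

**Lemma 5.** *For all knots, every $g$, every candidate $L$ and every $f$ in its domain,*

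$$E\|\tilde g-g\|_n^2\le2\big(\|g-f\|_n^2+\|Lf\|^2\big)+\frac{\sigma^2}{n}\big(6\operatorname{tr}A_L+24\Delta(L)\big).$$

**Proof.** Identify $g$ with its vector of values and put

$$B_L=g'(I-A_L)g,\qquad Q_L=\varepsilon'A_L\varepsilon,\qquad X_L=2\varepsilon'(I-A_L)g.$$

By (11), $\tilde L$ minimizes

$$F_L=B_L+X_L-Q_L+\sigma^2\big(4\operatorname{tr}A_L+12\Delta(L)\big).$$

Since $0\le A_L\le I$, we have $Ee^{Q_L/(4\sigma^2)}\le e^{\operatorname{tr}A_L/2}$ and $Ee^{-X_L/(4\sigma^2)}\le e^{B_L/(8\sigma^2)}$. By (13) and Jensen's inequality, the variables

$$U=\sup_L\big(Q_L-2\sigma^2\operatorname{tr}A_L-4\sigma^2\Delta(L)\big),\qquad V=\sup_L\big(-X_L-\tfrac12B_L-4\sigma^2\Delta(L)\big)$$

have nonpositive expectations. Their definitions give

$$\tfrac12B_{\tilde L}+Q_{\tilde L}\le F_{\tilde L}+2U+V\le F_L+2U+V.$$

Convexity of the square, applied in an eigenbasis of $A_{\tilde L}$, gives $n\|\tilde g-g\|_n^2\le B_{\tilde L}+Q_{\tilde L}$. Take expectations and bound $B_L$ by (11). □

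**Lemma 6.** *Let $N\ge1$ be an integer with $e(N)\le1$. For each $g\in\mathcal G$ there is a candidate $L$ such that $\|Lg\|\le Ce(N)$, $\Delta(L)\le CN$, and $\operatorname{tr}A\le CN$ for every $\nu$.*

**Proof.** Since $e$ decreases, we may assume that $N$ exceeds a large constant. The inequality $e(N)\le1$ gives $\Lambda^m\le N^{\mu+\beta}(N+\Lambda)^{m-\mu}$, and so $\log\Lambda\le C\log N$.

Let $M$ be an operator associated with $g$ in the definition of $\mathcal G$, and take $r=\lceil\beta\rceil-1$. Extend each $a_j$ beyond $1$ by its Taylor polynomial of degree $r$. For $j<m$, choose $2^{q_j}$ within a factor two of $\Lambda^{m-j}N^{-\beta}$, and let $x_{jl}$ be an integer nearest to $2^{-q_j}\Lambda^{m-j}a_j(l/N)$. Choose $q_m$ so that

$$1\le2^{q_m}N^\mu(N+\Lambda)^{m-\mu}<2.$$

The differences $\nabla^{r+1}x_{jl}$ are $O(1)$ for $l>r$ and $O(N^\beta)$ otherwise. Also $|q_j|\le C\log N$. Hence $\Delta(L)\le CN$.

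Taylor's formula gives

$$\sup|\Lambda^{j-m}c_j-a_j|\le CN^{-\beta}. \tag{15}$$

For large $N$, the monic operator $M_0=2^{-q_m}L$ therefore has $\rho(M_0)\le2\Lambda$. By continuity of roots it satisfies (3) with $\theta/2$. Theorem 1(ii) gives $\operatorname{tr}A\le CN$.

Finally, put $S=\sum_{j<m}\Lambda^{m-j}\|g^{(j)}\|$. The inequality for intermediate derivatives gives $S\le\frac12\|g^{(m)}\|+C\Lambda^m$, while $\|g^{(m)}\|\le\delta+S$. Thus $S\le\delta+C\Lambda^m$. By (15),

$$\|M_0g\|\le\delta+CN^{-\beta}S\le C(\delta+\Lambda^mN^{-\beta}),$$

so that $\|Lg\|\le Ce(N)$. □

For the lower bound, fix $\psi\in C^\infty(\mathbb R)$ with $0<\psi\le1$ on $(0,1)$ and $\psi=0$ elsewhere.

**Lemma 7.** *There is $c_0>0$ such that, whenever $0<h\le1$ and $0\le\xi\le c_0\min\{1,e(1/h)\}$, the class $\mathcal G$ contains all the functions*

$$g_\omega(t)=\frac12+\xi\sum_{i=0}^{\lfloor1/h\rfloor-1}\omega_i\,\psi(t/h-i),\qquad\omega_i\in\{0,1\}.$$

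**Proof.** Let

$$M_*=D^\mu\prod_{j=1}^{m-\mu}\Big(D-\frac{j\Lambda}{2m^2}\Big).$$

This operator has the form (2) with $\|a_j\|_\beta\le1/2$. It satisfies (3), and continues to do so after a sufficiently small uniform change in $a_0$. As a function of $t/h$, $M_*g_\omega$ has derivatives of orders $0,\dots,r+1$ bounded by

$$C\xi h^{-\mu}(\Lambda+1/h)^{m-\mu}\le Cc_0(\delta+\Lambda^mh^\beta).$$

If $\delta\ge\Lambda^mh^\beta$, then $\|M_*g_\omega\|\le\delta$ for small $c_0$. Otherwise use $M=M_*-(M_*g_\omega)/g_\omega$, which annihilates $g_\omega$. Since $1/2\le g_\omega\le1$, this changes $a_0$ by a function whose $\|\cdot\|_\beta$-norm is at most $Cc_0$. □

**Theorem 2.** *There are $c,C>0$, depending only on $m,\beta,\theta,\sigma$, such that the following holds for all $n\ge1$, $\Lambda\ge1$ and $\delta\ge0$. For any knots, the spline defined by (14) satisfies*

$$\sup_{g\in\mathcal G}E\|\tilde g-g\|_n^2\le CR_n.$$

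*For the knots $t_i=(i-\frac12)/n$, every estimator $\hat g$ satisfies*

$$\sup_{g\in\mathcal G}E\|\hat g-g\|_n^2\ge cR_n.$$

**Proof.** Lemma 5 with $L=D$ and $f=0$ bounds the MSE by $C$. Lemmas 5 and 6 with $f=g$ bound it by $C(e(N)^2+N/n)$ whenever $e(N)\le1$. This proves the first assertion.

Let $N_*$ be the least positive integer with $e(N_*)^2\le N_*/n$. Then $R_n\le\min(1,2N_*/n)$. Minimality and (12) give

$$(x/n)^{1/2}\le Ce(x),\qquad1\le x\le N_*. \tag{16}$$

Put $b=\lceil n/N_*\rceil$, $h=b/n$ and $\xi=cb^{-1/2}$. By (16), Lemma 7 applies if $c$ is small.

Each bump covers $b$ knots. Changing one $\omega_i$ contributes at least $c\xi^2h$ to the squared distance, and the Kullback–Leibler divergence between the two distributions is at most $b\xi^2/(2\sigma^2)\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk below by a constant times the sum of these contributions. This sum is at least $c\xi^2\ge c\min(1,N_*/n)$. □

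**Remark.** The operator must depend on the data. For $\mu=m\ge2$, the class contains $\cos\pi jt$ for all integers $0\le j\le\Lambda/\pi$. Those with $j<n$ are orthogonal at the equally spaced knots, and their number is $K\asymp\min(n,\Lambda)$. A linear estimator with diagonal entries $b_j$ in these directions has maximal risk at least

$$\frac1{2K}\sum_j(1-b_j)^2+\frac{\sigma^2}n\sum_jb_j^2\ge c\min(1,\Lambda/n).$$

In this case no spline with an operator chosen in advance is uniformly consistent unless $\Lambda=o(n)$.

## 4. Integrated mean squared error for random knots

When $\Lambda$ is much larger than $n$, equally spaced knots need not determine $g$ between the knots. With random knots the whole function can be recovered. For $0<u\le1$, let $N(u)$ be the least positive integer with $e(N(u))\le u$.

**Lemma 8.** *The class $\mathcal G$ can be covered by $\exp(CN(u))$ balls of radius $u$ in $L_2[0,1]$.*

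**Proof.** Apply Lemma 6 with Lebesgue measure and with $N$ a large constant multiple of $N(u)$. Let $V_L$ be the span of the eigenfunctions of the Green operator $A$ with eigenvalues at least $1/2$. Then $\dim V_L\le2\operatorname{tr}A\le CN(u)$. By (11) and (12),

$$\operatorname{dist}(g,V_L)^2\le2\langle g,(I-A)g\rangle\le2\|Lg\|^2\le u^2/4.$$

By (13), at most $\exp(CN(u))$ candidates are needed as $g$ ranges over $\mathcal G$. The volume bound for coverings in each $V_L$ now shows that the part of $\mathcal G$ in any ball of radius $2u$ is covered by $\exp(CN(u))$ balls of radius $u$.

Apply this successively at the radii $2^iu\le1$, starting from the largest. The logarithm of the resulting covering number is at most $C\sum_iN(2^iu)$. By (12),

$$N(2^iu)\le1+2^{-i/(m+\beta)}N(u),\qquad u\ge2^{-m}N(u)^{-m-\beta}.$$

The second inequality bounds the number of terms by $CN(u)$, so the sum is at most $CN(u)$. □

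The passage from coverings to risk is standard (see Yang and Barron, 1999). We include the short argument.

**Theorem 3.** *Let the knots be independent, uniform on $[0,1]$ and independent of the errors. Then, for all $n\ge1$, $\Lambda\ge1$ and $\delta\ge0$,*

$$cR_n\le\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|^2\le CR_n,$$

*where $c,C>0$ depend only on $m,\beta,\theta,\sigma$.*

**Proof.** The estimator $0$ has risk at most $1$. Suppose that $e(N)\le1$. By Lemma 8 there is an $e(N)$-net $\mathcal F$ for $\mathcal G$ with $\log|\mathcal F|\le CN$, and we may truncate its members to $[-1,1]$. Let $\hat g$ be the least squares estimator over $\mathcal F$, and put

$$Y(f)=\sum_i\big[(y_i-f(t_i))^2-\varepsilon_i^2\big].$$

Since $|f-g|\le2$,

$$Ee^{-Y(f)/(4\sigma^2)}=\Big(\int_0^1e^{-(f-g)^2/(8\sigma^2)}\Big)^n\le e^{-cn\|f-g\|^2}.$$

Summing over $\mathcal F$ and using Jensen's inequality, we obtain

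$$cnE\|\hat g-g\|^2\le\log|\mathcal F|+\frac{EY(\hat g)}{4\sigma^2}\le CN+\frac{ne(N)^2}{4\sigma^2},$$

because $EY(\hat g)\le\min_{f\in\mathcal F}EY(f)=n\min_{f\in\mathcal F}\|f-g\|^2$. This proves the upper bound.

For the lower bound, use (16) and Lemma 7 with $h=1/N_*$ and $\xi=c\min\{1,(N_*/n)^{1/2}\}$. Neighbouring hypotheses have divergence at most $Cnh\xi^2\le C$. Assouad's lemma gives maximal risk at least $c\xi^2\ge cR_n$. □

**Remark.** Theorems 2 and 3 determine the order of the MSE, but not its leading constant. The estimator in Theorem 3 uses the parameters of $\mathcal G$, whereas (14) uses only $\sigma$. We do not claim that (14) can be minimized in polynomial time.

## References

Abramovich, F.P. (1993), The asymptotic mean squared error of L-smoothing splines, *Statist. Probab. Lett.* **18**, 179–182.

Abramovich, F. and V. Grinshtein (1999), Derivation of equivalent kernel for general spline smoothing: a systematic approach, *Bernoulli* **5**, 359–379.

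Barron, A., L. Birgé and P. Massart (1999), Risk bounds for model selection via penalization, *Probab. Theory Related Fields* **113**, 301–413.

Basu, S., R. Pollack and M.-F. Roy (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, Berlin).

Binyamini, G. and D. Novikov (2019), Complex cellular structures, *Ann. of Math.* **190**, 145–248.

Candès, E.J. (2002), Multiscale chirplets and near-optimal recovery of chirps, technical report, Stanford Univ.

Doumèche, N. (2026), Minimax rates for imperfect physics-informed regression, arXiv:2610.29532.

Doumèche, N., F. Bach, G. Biau and C. Boyer (2024), Physics-informed machine learning as a kernel method, arXiv:2402.07514.

Goldenshluger, A. and A. Nemirovski (1997), Adaptive de-noising of signals satisfying differential inequalities, *IEEE Trans. Inform. Theory* **43**, 872–889.

Harchaoui, Z., A. Juditsky, A. Nemirovski and D. Ostrovskii (2018), Adaptive denoising of signals with local shift-invariant structure, arXiv:1806.04028.

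Heckman, N.E. and J.O. Ramsay (2000), Penalized regression with model-based penalties, *Canad. J. Statist.* **28**, 241–258.

Kimeldorf, G.S. and G. Wahba (1971), Some results on Tchebycheffian spline functions, *J. Math. Anal. Appl.* **33**, 82–95.

Kolmogorov, A.N. and V.M. Tikhomirov (1959), ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* **14**(2), 3–86. [In Russian.]

Ostrovskii, D.M. (2024), Near-optimal and tractable estimation under shift-invariance, arXiv preprint.

Ramsay, J.O. (1996), Principal differential analysis: data reduction by differential operators, *J. Roy. Statist. Soc. Ser. B* **58**, 495–508.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation* (Springer, New York).

Wang, X., P. Du and J. Shen (2013), Smoothing splines with varying smoothing parameter, *Biometrika* **100**, 955–970.

Wasow, W. (1965), *Asymptotic Expansions for Ordinary Differential Equations* (Interscience, New York).

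Yang, Y. and A. Barron (1999), Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27**, 1564–1599.
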